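# On the power of mind changes in inductive inference from good examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freivalds, Kinber and Wiehagen proved that a class of recursive functions is identifiable from good examples without mind changes, in some numbering, if and only if it is behaviorally correctly (BC) identifiable. We extend their theorem to every bound $m$: a class is identifiable from good examples with at most $m$ mind changes, in some numbering, if and only if it is a union of $m+1$ BC-classes. The mind change hierarchy is strict, as they conjectured, and it is also strict in every Gödel numbering. For the class of all recursive functions, in a suitable numbering, any unbounded nondecreasing recursive function of the number of examples can bound the mind changes. No bound depending only on the target function is possible. Finally, we characterize the classes identifiable with $m$ mind changes in some numbering containing all recursive functions, and we exhibit a BC-class which has this property for no $m$.

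## 1. Introduction

An inductive inference strategy has to find a program for an unknown recursive function $f$ from examples of its behavior. In Gold's model [6] it receives the whole graph of $f$, piece by piece. In inference from good examples (gex-inference), introduced by Freivalds, Kinber and Wiehagen [5], a teacher computes finitely many examples from a program for $f$. The strategy must then succeed on every finite part of $f$ containing these examples.

The main results of [5] describe two extremes. Strategies which may not revise their hypothesis identify exactly the BC-classes. Strategies which may revise it any finite number of times identify the class of all recursive functions. The case of at most $m$ revisions was left open, with the conjecture that it yields a strict hierarchy [5, Section 5].

Later work extended the model to recursive languages (Lange, Nessel and Wiehagen [9]) and to recursively enumerable languages (Jain, Lange and Nessel [7]), comparing finite and limit inference there. Nessel [10] studied examples which serve in every suitable hypothesis space. To our knowledge, the intermediate levels for functions have been neither separated nor characterized.

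We determine all these levels in Theorem 3.1, whose case $m=0$ is the characterization from [5]. Section 4 proves the conjecture in a stronger form and sharpens the result on the class of all recursive functions. Section 5 deals with questions about numberings which were also raised in [5].

We use the following notation; for recursion theory see [13]. $N$ is the set of natural numbers. $P$ and $R$ are the sets of partial recursive and of recursive functions of one argument, and $P^2,R^2$ are their two-argument counterparts. $E$ is the set of finite functions. Finite objects are identified with their canonical codes. A *numbering* is a function $\psi\in P^2$. We put $\psi_i(x)=\psi(i,x)$ and $P_\psi=\{\psi_i\mid i\in N\}$. Throughout, $\varphi$ is an arbitrary fixed Gödel numbering.

A *string* $\sigma$ of length $|\sigma|$ is a function from $\{0,\dots,|\sigma|-1\}$ into $N$. Inclusion of functions means inclusion of graphs, and juxtaposition means concatenation. We write $g[n]$ for the string $g(0)\cdots g(n-1)$, provided these values are defined. For $\delta\in E$, the longest string contained in $\delta$ is $\mathrm{init}(\delta)$.

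**Definition 1.1** (cf. [1, 3, 6, 14]). Let $U\subseteq R$ and $k\ge1$.

(1) $U\in\mathrm{BC}$ iff there is $M\in P$ such that, for every $f\in U$, $\varphi_{M(f[n])}=f$ for almost all $n$.

(2) $U\in\mathrm{LIM}$ iff there is such an $M$ for which, in addition, the sequence $(M(f[n]))_{n\in N}$ converges for every $f\in U$.

(3) $U\in\mathrm{BC}(k)$ iff $U$ is a union of $k$ classes from BC.

In (1) and (2), $M$ can be taken to be total. The type $\mathrm{BC}(k)$ is Smith's identification by a team of $k$ strategies [14].

A *predictor* is a partial recursive function $p$ on strings. It *predicts* $f$ if $p(f[n])=f(n)$ for almost all $n$. It *errs* on a function or string $g$ at $n$ if $p(g[n])$ and $g(n)$ are defined and different. Thus divergence is not an error, although a predictor which diverges infinitely often along $f$ does not predict $f$.

**Lemma 1.2** (Podnieks [12]). *A class $U\subseteq R$ is in BC iff some predictor predicts every $f\in U$.*

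**Proof.** Given $M$, put $p(\sigma)=\varphi_{M(\sigma)}(|\sigma|)$. Given $p$, let $M(\sigma)$ be a program which extends $\sigma$ by repeatedly appending the value predicted by $p$. □

## 2. Good examples and mind changes – the approach

We first recall the model.

**Definition 2.1** ([5]). Let $U\subseteq R$ and let $\psi$ be a numbering. Then $U\in\text{GEX-LIM}_\psi$ iff $U\subseteq P_\psi$ and there are a numbering $ex$, a function $z\in P$ and a strategy $S\in P^2$ such that the following hold whenever $\psi_i\in U$.

(1) $ex_i$ is a finite subfunction of $\psi_i$, and $z(i)=\operatorname{card}ex_i$.

(2) For each $\delta\in E$ with $ex_i\subseteq\delta\subset\psi_i$ there is $j$ such that $\psi_j=\psi_i$ and $S(\delta,s)=j$ for almost all $s$.

We call a set $\delta$ as in (2) *admissible* for $i$. The number of mind changes of $S$ on $\delta$ is
$$mc_S(\delta)=\operatorname{card}\{s\mid S(\delta,s)\ne S(\delta,s+1)\}.$$

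**Definition 2.2** ([5]). $U\in\text{GEX-LIM}_{m,\psi}$ iff Definition 2.1 can be satisfied with $mc_S(\delta)\le m$ for all admissible $\delta$. The unions of $\text{GEX-LIM}_\psi$ and of $\text{GEX-LIM}_{m,\psi}$ over all numberings $\psi$ are denoted by $\text{GEX-LIM}$ and $\text{GEX-LIM}_m$.

In counting mind changes we treat "undefined" as a value of its own. Skipping the undefined terms instead would not affect our results. The strategies we construct are total, and the limitations we prove depend only on the number of different hypotheses.

All these types are closed under subclasses. The type $\text{GEX-LIM}_0$ is the type GEX-FIN of finite gex-inference from [5].

**Theorem 2.3** ([5, Theorems 3.3 and 4.6]). $\text{GEX-LIM}_0=\mathrm{BC}$ *and* $R\in\text{GEX-LIM}$.

Two auxiliary types, neither involving a teacher, will connect gex-inference with teams. The second is a bounded version of the type 2LIM from [5].

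**Definition 2.4.** Let $U\subseteq R$.

(1) $U\in\mathrm{LIST}(k)$ iff there are sets $L(\sigma)$, recursively enumerable uniformly in $\sigma$ and each with at most $k$ elements, such that, for every $f\in U$ and almost all $n$, $L(f[n])$ contains a $\varphi$-program for $f$.

(2) $U\in2\mathrm{LIM}_m$ iff there is $T\in R^2$ with $mc_T(\sigma)\le m$ for all strings $\sigma$ such that, for every $f\in U$ and almost all $n$, $\varphi_{T^*(f[n])}=f$. Here $T^*(\sigma)=\lim_sT(\sigma,s)$.

## 3. Gex-inference with bounded mind changes

Our main result says that each mind change is worth exactly one additional team member.

**Theorem 3.1.** *For every $m\in N$,*
$$\text{GEX-LIM}_m=\mathrm{BC}(m+1)=\mathrm{LIST}(m+1)=2\mathrm{LIM}_m .$$

**Proof.** We establish a cycle of inclusions, beginning with $\text{GEX-LIM}_m\subseteq\mathrm{LIST}(m+1)$.

Let $U\in\text{GEX-LIM}_{m,\psi}$ by $S$, and choose $c\in R$ with $\psi_i=\varphi_{c(i)}$ for all $i$. Enumerate the values $S(\sigma,s)$, $s\in N$, by dovetailing. Let $L(\sigma)$ consist of the $c$-images of the first $m+1$ different values found, or of all of them if there are fewer. If $\psi_i=f\in U$, then $f[n]$ is admissible for $i$ for almost all $n$. For these $n$ at most $m+1$ values occur, and the limit is one of them. Hence $L(f[n])$ contains a program for $f$.

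The rest of the cycle consists of three lemmas. The first is essentially known: it follows from Pitt's results on frequency identification [11], and the idea of letting each team member guess the amount of wrong hypotheses is taken from there. A noneffective analogue for languages is due to Charikar, Pabbaraju and Tewari [4]. We include a direct proof.

**Lemma 3.2.** $\mathrm{LIST}(k)\subseteq\mathrm{BC}(k)$.

**Proof.** Let $U\in\mathrm{LIST}(k)$ by $L$. For a string $\sigma$ of length $n$ and $t\le n$, let $D(\sigma,t)$ be the set of all $j$ such that

- $j$ is enumerated into $L(\sigma[t])$ within $n$ steps, and
- for some $x<n$, $\varphi_j(x)$ halts within $n$ steps with a value different from $\sigma(x)$.

For $r<k$ define $M_r(\sigma)$ as follows. Take the largest $t\le n$ with $\operatorname{card}D(\sigma,t)=r$; if there is none, output $0$. Otherwise output a program which, on input $x$, dovetails the computations $\varphi_j(x)$ for $j\in L(\sigma[t])\setminus D(\sigma,t)$ and returns the first value obtained.

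Let $f\in U$. Put $W_t=\{j\in L(f[t])\mid\varphi_j\not\subseteq f\}$ and $r=\limsup_t\operatorname{card}W_t$. Then $r<k$. Choose $t_0$ such that $\operatorname{card}W_{t_0}=r$ and such that, for all $t\ge t_0$, $\operatorname{card}W_t\le r$ and $L(f[t])$ contains a program for $f$.

For large $n$ we have $D(f[n],t_0)=W_{t_0}$, so $M_r$ chooses some $t\ge t_0$ on $f[n]$. The set $D(f[n],t)$ is a subset of $W_t$ with $r$ elements, and therefore equals $W_t$. So all the dovetailed programs compute subfunctions of $f$, and one of them computes $f$. Hence $\varphi_{M_r(f[n])}=f$. □

The next lemma is the central step. A strategy cannot find out which member of a team succeeds, because the others may fail merely by diverging. We therefore rank the members by their most recent visible error, and follow the largest initial part of this ranking whose members never contradict each other in extending the data.

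**Lemma 3.3.** $\mathrm{BC}(m+1)\subseteq2\mathrm{LIM}_m$.

**Proof.** Let $U\in\mathrm{BC}(m+1)$. By Lemma 1.2 there are predictors $p_0,\dots,p_m$ such that each $f\in U$ is predicted by one of them.

For a string $\sigma$ and $A\subseteq\{0,\dots,m\}$, let $\Gamma(\sigma,A)$ be the smallest set of strings which contains $\sigma$ and, together with $\tau$, contains $\tau\,p_a(\tau)$ whenever $a\in A$ and $p_a(\tau)$ is defined. This set is recursively enumerable uniformly in $(\sigma,A)$, and it grows with $A$. Let $g(\sigma,A)$ be a program, obtained effectively, which on input $x$ enumerates $\Gamma(\sigma,A)$ until a string $\tau$ with $|\tau|>x$ appears, and then returns $\tau(x)$.

Say that $(\sigma,A)$ *splits* if $\Gamma(\sigma,A)$ contains two different strings of the same length. The set of splitting pairs is recursively enumerable; fix an enumeration of it. If $A$ is a singleton, then $(\sigma,A)$ does not split.

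For $a\le m$ define
$$\ell_a(\sigma)=\max\bigl(\{0\}\cup\{t+1\mid t<|\sigma|,\ p_a(\sigma[t])\text{ halts within }|\sigma|\text{ steps, and }p_a(\sigma[t])\ne\sigma(t)\}\bigr).$$
Order $0,\dots,m$ by increasing $\ell_a(\sigma)$, breaking ties by the index. For $1\le k\le m+1$, let $A_k(\sigma)$ consist of the first $k$ indices in this order. These sets are computable from $\sigma$.

Let $k(\sigma,s)$ be the largest $k\in\{1,\dots,m+1\}$ such that $(\sigma,A_k(\sigma))$ has not been enumerated as splitting within $s$ steps. It exists because $k=1$ qualifies. Put
$$T(\sigma,s)=g\bigl(\sigma,A_{k(\sigma,s)}(\sigma)\bigr).$$
Then $T\in R^2$. Since $k(\sigma,s)$ is nonincreasing in $s$, we have $mc_T(\sigma)\le m$.

Now let $f\in U$. Let $H$ be the set of all $a$ such that $p_a$ errs on $f$ only finitely often. Some $p_b$ predicts $f$, and $b\in H$. Choose $n_0$ such that, for all $t\ge n_0$, $p_b(f[t])=f(t)$ and no $p_a$ with $a\in H$ errs on $f$ at $t$. Induction on the length of strings gives
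$$\Gamma(f[n],H)=\{f[t]\mid t\ge n\}\qquad\text{for all }n\ge n_0.\tag{1}$$

For $a\in H$ we have $\ell_a(f[n])\le n_0$ for all $n$. For $a\notin H$ we have $\ell_a(f[n])\to\infty$, since each of the infinitely many errors is visible for all large $n$. Thus, for all sufficiently large $n\ge n_0$,
$$A_{\operatorname{card}H}(f[n])=H.$$

Fix such an $n$, and let $k=\lim_sk(f[n],s)$ and $A=A_k(f[n])$. By (1), the pair $(f[n],H)$ does not split. Hence $k\ge\operatorname{card}H$ and $A\supseteq H$. Consequently $\Gamma(f[n],A)$ contains all $f[t]$ with $t\ge n$. As $(f[n],A)$ does not split either, it contains no other string. So $T^*(f[n])=g(f[n],A)$ is a program for $f$. □

It remains to supply the teacher. As in [5, Lemma 3.4 and Proposition 4.4], we use a numbering in which an index of a total function certifies that enough data have been seen. The following form of this idea preserves the number of mind changes exactly.

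**Lemma 3.4.** *Let $T\in R^2$ be such that $T^*(\sigma)$ exists for every $\sigma$, and let*
$$V=\{f\in R\mid\varphi_{T^*(f[n])}=f\text{ for almost all }n\}.$$
*Then there are a numbering $\psi$ and $S\in R^2$ such that $V\in\text{GEX-LIM}_\psi$ by $S$, and $mc_S(\delta)=mc_T(\mathrm{init}(\delta))$ for all $\delta\in E$.*

**Proof.** The indices of $\psi$ are the codes $\langle\sigma,j\rangle$ of pairs of a string and a number. Put $\psi_{\langle\sigma,j\rangle}(x)=\varphi_j(x)$ if

(a) $\sigma\subseteq\varphi_j$ and $\varphi_j[x+1]$ is defined, and

(b) for every $n$ with $|\sigma|\le n\le x$ there is $s\ge x$ such that $\varphi_j[x]\subseteq\varphi_{T(\varphi_j[n],s)}$.

Otherwise the value is undefined. The conjunction of (a) and (b) is recursively enumerable, so $\psi\in P^2$. We claim that, for $f\in R$,
$$\psi_{\langle\sigma,j\rangle}=f\iff\varphi_j=f,\ \ \sigma\subset f,\ \text{ and }\ \varphi_{T^*(f[n])}=f\text{ for all }n\ge|\sigma|.\tag{2}$$

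If the right side holds, then (a) is clear, and (b) is satisfied by any sufficiently large $s$. Conversely, let $\psi_{\langle\sigma,j\rangle}=f$. Then $\varphi_j=f$ and $\sigma\subset f$. Fix $n\ge|\sigma|$. For every sufficiently large $x$ we have $T(f[n],s)=T^*(f[n])$ for all $s\ge x$, so (b) gives $f[x]\subseteq\varphi_{T^*(f[n])}$. This proves (2).

Define
$$ex_{\langle\sigma,j\rangle}=\sigma,\qquad z(\langle\sigma,j\rangle)=|\sigma|,\qquad S(\delta,s)=\langle\mathrm{init}(\delta),T(\mathrm{init}(\delta),s)\rangle .$$
The assertion on mind changes is immediate, and (2) gives $V\subseteq P_\psi$. Let $\psi_{\langle\sigma,j\rangle}=f\in V$ and $\sigma\subseteq\delta\subset f$. Then $\mathrm{init}(\delta)=f[n]$ for some $n\ge|\sigma|$, and $S$ converges on $\delta$ to $\langle f[n],T^*(f[n])\rangle$. By (2), $T^*(f[t])$ is a $\varphi$-program for $f$ for all $t\ge n$. By (2) again, the limit of $S$ is a $\psi$-program for $f$. □

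**Proof of Theorem 3.1** (*continued*). The first step and the three lemmas give
$$\text{GEX-LIM}_m\subseteq\mathrm{LIST}(m+1)\subseteq\mathrm{BC}(m+1)\subseteq2\mathrm{LIM}_m\subseteq\text{GEX-LIM}_m.\qquad\square$$

**Corollary 3.5.** *A class is in $\text{GEX-LIM}_m$ iff it is a union of $m+1$ classes from* GEX-FIN. *In particular, if $U\in\text{GEX-LIM}_m$ and $V\in\text{GEX-LIM}_n$, then $U\cup V\in\text{GEX-LIM}_{m+n+1}$.*

**Remark.** Pitt [11] proved that, for $1/(k+1)<q\le1/k$, the classes BC-identifiable by a probabilistic strategy with success probability at least $q$ are exactly those in $\mathrm{BC}(k)$. So $\text{GEX-LIM}_m$ also coincides with BC-identification with probability $1/(m+1)$.

## 4. The mind change hierarchy

Together with Smith's theorem [14] that $\mathrm{BC}(k)\ne\mathrm{BC}(k+1)$, Theorem 3.1 proves the conjecture of [5]. We show more: one additional mind change in a Gödel numbering cannot be compensated by any choice of numbering. The diagonalization is of the kind used for nonunion theorems [1, 2, 14]. The additional task is to make good examples computable from every $\varphi$-program.

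**Theorem 4.1.** *For every $k\ge1$ there is a class $U\in\text{GEX-LIM}_{k,\varphi}\setminus\mathrm{BC}(k)$.*

**Proof.** Let $(p^e_0,\dots,p^e_{k-1})$, $e\in N$, be an effective enumeration of all $k$-tuples of predictors. For a nonempty string $\sigma$ with $\sigma(0)=e$, put
$$A(\sigma)=\{a<k\mid p^e_a(\tau)\text{ is defined for some string }\tau\supseteq\sigma\}.$$
These sets are uniformly recursively enumerable, and $\sigma\subseteq\tau$ implies $A(\tau)\subseteq A(\sigma)$.

For such a $\sigma$ and $B\subseteq\{0,\dots,k-1\}$ we define $F_{B,\sigma}\in P$. If $B=\emptyset$, let $F_{B,\sigma}=\sigma0^\infty$. Otherwise $F_{B,\sigma}$ is the union of strings $\sigma=\sigma_0\subset\sigma_1\subset\cdots$, built by serving the members of $B$ cyclically. To serve $a$ at step $t$, search for $\tau\supseteq\sigma_t$ with $p^e_a(\tau)$ defined. For the first $\tau$ found, let $\sigma_{t+1}$ be $\tau$ followed by the value $p^e_a(\tau)+1$. If the search never ends, then $F_{B,\sigma}=\sigma_t$. A $\varphi$-program $u(B,\sigma)$ for $F_{B,\sigma}$ can be computed from $B$ and $\sigma$.

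We need the following observation.

(∗) Given strings $\emptyset\ne\rho'\subseteq\sigma$ and a set $B\subseteq A(\sigma)$, one can decide whether $\sigma\subseteq F_{B,\rho'}$.

This is clear for $B=\emptyset$. Otherwise run the construction of $F_{B,\rho'}$. As long as the current string is a prefix of $\sigma$, the next search ends, because $B\subseteq A(\sigma)$. So we reach a string which extends $\sigma$ or is incomparable with it.

Now fix $e$. Among the strings beginning with $e$, choose $\rho$ with $\operatorname{card}A(\rho)$ minimal, and put $A=A(\rho)$. Then $A(\tau)=A$ for all $\tau\supseteq\rho$. Choose a number $v$ different from each defined value among the finitely many
$$\varphi_i(|\rho|)\quad(i\le|\rho|),\qquad F_{A,\rho'}(|\rho|)\quad(\emptyset\ne\rho'\subseteq\rho).$$
Let $f_e=F_{A,\rho v}$. All searches in its construction end, so $f_e\in R$. Put $U=\{f_e\mid e\in N\}$. The choices of $\rho$ and $v$ need not be effective in $e$.

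If $a\in A$, then $p^e_a$ errs on $f_e$ infinitely often. If $a\notin A$, then $p^e_a(f_e[n])$ is undefined for all $n\ge|\rho|$. So no member of the $e$-th tuple predicts $f_e$. By Lemma 1.2, $U\notin\mathrm{BC}(k)$.

To identify $U$, let $ex_i$ be the restriction of $\varphi_i$ to $\{0,\dots,i\}$, and let $z(i)=i+1$. Define

> $S(\delta,s)=$ "Let $\sigma=\mathrm{init}(\delta)$. If $\sigma$ is empty, output $0$. Otherwise let $B$ be the part of $A(\sigma)$ enumerated within $s$ steps. Find the shortest nonempty $\rho'\subseteq\sigma$ with $\sigma\subseteq F_{B,\rho'}$, and output $u(B,\rho')$."

By (∗), and since $\rho'=\sigma$ qualifies, $S$ is recursive. The output depends on $s$ only through $B$, so $mc_S(\delta)\le k$.

Let $\varphi_i=f_e$, with $\rho,A,v$ as above. The choice of $v$ forces $i>|\rho|$, and hence $\rho v\subseteq ex_i$. For $\delta$ admissible for $i$ we therefore have $\rho v\subseteq\sigma\subset f_e$, and $B$ converges to $A(\sigma)=A$. Once $B=A$, the choice of $v$ excludes every $\rho'\subseteq\rho$, whereas $\rho'=\rho v$ qualifies. Thus $S$ converges to $u(A,\rho v)$, a program for $f_e$. □

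**Corollary 4.2.** *For every $m$, $\text{GEX-LIM}_{m+1,\varphi}\not\subseteq\text{GEX-LIM}_m$. Consequently*
$$\text{GEX-LIM}_m\subsetneq\text{GEX-LIM}_{m+1},\qquad\text{GEX-LIM}_{m,\varphi}\subsetneq\text{GEX-LIM}_{m+1,\varphi},\qquad R\notin\text{GEX-LIM}_m .$$

**Proof.** Apply Theorem 4.1 with $k=m+1$, and Theorem 3.1. □

We can now sharpen the second half of Theorem 2.3.

**Theorem 4.3.** (1) *For every nondecreasing unbounded $h\in R$ there are $\psi$ and $S$ such that $R\in\text{GEX-LIM}_\psi$ by $S$, and $mc_S(\delta)\le h(\operatorname{card}\delta)$ for all $\delta\in E$.*

(2) *Whenever $R\in\text{GEX-LIM}_\psi$ by $S$, there is a single $f\in R$ such that, for every $b$, $S$ produces more than $b$ different hypotheses on $f[n]$ for infinitely many $n$.*

**Proof.** (1) We truncate the search for the least consistent program used in [5, Proposition 4.3]. Let $T(\sigma,s)$ be the least $j<h(|\sigma|)$ for which $\sigma\subseteq\varphi_j$ is verified within $s$ steps, and let it be $h(|\sigma|)$ if there is none. This value is nonincreasing in $s$, so $mc_T(\sigma)\le h(|\sigma|)$.

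Let $j$ be the least program for $f\in R$. For large $n$ we have $j<h(n)$, and no $\varphi_i$ with $i<j$ extends $f[n]$. Hence $T^*(f[n])=j$. Now apply Lemma 3.4, noting that $|\mathrm{init}(\delta)|\le\operatorname{card}\delta$.

(2) Let $\mathrm{Hyp}(\sigma)$ be the set of defined values $S(\sigma,s)$, $s\in N$. Suppose that there are $\rho$ and $b\ge1$ with $\operatorname{card}\mathrm{Hyp}(\sigma)\le b$ for all $\sigma\supseteq\rho$. For each $j\in\mathrm{Hyp}(\rho\tau)$, put into $L(\tau)$ a $\varphi$-program, computed from $j$, for $x\mapsto\psi_j(x+|\rho|)$. For every $g\in R$ and almost all $n$, the set $\mathrm{Hyp}(\rho\,g[n])$ contains a $\psi$-program for the concatenation $\rho g$. So $L$ witnesses $R\in\mathrm{LIST}(b)=\text{GEX-LIM}_{b-1}$, contrary to Corollary 4.2.

Thus, for every $b$, every string has an extension $\sigma$ with $\operatorname{card}\mathrm{Hyp}(\sigma)>b$, and one can be found by effective search. Starting with the empty string $\sigma_0$, find $\sigma_{b+1}\supseteq\sigma_b0$ with $\operatorname{card}\mathrm{Hyp}(\sigma_{b+1})>b$. Then $f=\bigcup_b\sigma_b$ is as required. □

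## 5. Gex-inference in rich numberings

The numbering in Theorem 3.1 depends on the class. In [5, Section 5] it is asked whether $R\in\text{GEX-LIM}_\varphi$, and how closely a numbering can resemble a Gödel numbering without losing power.

The first question has a negative answer. The argument of [5, Theorem 3.6], given there for finite inference, already suffices, and we record it for completeness.

**Proposition 5.1.** *The class $U=\{0^\infty\}\cup\{0^t1^\infty\mid t\ge1\}$ is not in $\text{GEX-LIM}_\varphi$. Hence $R\notin\text{GEX-LIM}_\varphi$.*

**Proof.** Suppose that $ex,z,S$ witness the contrary, and fix $i$ with $\varphi_i=0^\infty$. The recursion theorem gives $j$ such that $\varphi_j(x)=1$ if the following two conditions hold, and $\varphi_j(x)=0$ otherwise:

- within $x$ steps, $z(j)$ is computed and the first $z(j)$ pairs of $ex_j$ are enumerated;
- $x$ is positive and exceeds all arguments occurring in these pairs or in $ex_i$.

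The conditions are monotone in $x$, so $\varphi_j\in U$. Therefore $z(j)=\operatorname{card}ex_j$, and $\varphi_j=0^t1^\infty$ for some $t$ exceeding all arguments of $ex_i$ and $ex_j$. Then $0^t$ is admissible for both $i$ and $j$. This is impossible, since $\varphi_i\ne\varphi_j$. □

Towards the second question, we keep just one property of Gödel numberings, namely that every partial recursive function has a program. The effect of this requirement can be described exactly. For $V\subseteq R$ let $I(V)=\{j\mid\varphi_j\in V\}$. The following fact is standard.

**Lemma 5.2.** *If $V\subseteq R$ and $I(V)\in\Pi_3$, then $P\setminus V=P_\chi$ for some numbering $\chi$.*

**Proof.** Write $\varphi_j\notin V$ as $\exists y\,\forall t\,\exists w\,Q(j,y,t,w)$ with $Q$ recursive. Put $\chi_{\langle j,y\rangle}(x)=\varphi_j(x)$ if $\forall t\le x\,\exists w\,Q(j,y,t,w)$, and leave it undefined otherwise. Each function so obtained is finite or equals some $\varphi_j\notin V$, and every $\varphi_j\notin V$ is obtained. □

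**Theorem 5.3.** *For $U\subseteq R$ and $m\in N$ the following are equivalent.*

(1) *$U\in\text{GEX-LIM}_{m,\psi}$ for some $\psi$ with $P_\psi=P$.*

(2) *$U\in\text{GEX-LIM}_{m,\psi}$ for some $\psi$ with $R\subseteq P_\psi$.*

(3) *$U\subseteq V$ for some $V\in\mathrm{BC}(m+1)$ with $I(V)\in\Pi_3$.*

**Proof.** (1)⇒(2) is trivial.

(2)⇒(3). Take witnesses $\psi,ex,z,S$, and form the lists $L$ as at the beginning of the proof of Theorem 3.1. Define $\beta\in P$ as follows: on input $i$, compute $z(i)$, enumerate $z(i)$ pairs of $ex_i$, and output the least number exceeding all their arguments.

Call $i$ *sound* if $\psi_i$ is total, $\beta(i)$ is defined, and $L(\psi_i[n])$ contains a $\varphi$-program for $\psi_i$ for every $n\ge\beta(i)$. For each $r\in\{1,\dots,m+1\}$, the statement "an $r$-th element is enumerated into $L(\psi_i[n])$, and it is a program for $\psi_i$" is $\Pi_2$. Since $\Pi_2$ is closed under finite disjunction and universal quantification, soundness is $\Pi_2$.

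Let $V$ consist of all $f\in R$ whose $\psi$-indices are all sound. Then $U\subseteq V$. Moreover,
$$j\in I(V)\iff\varphi_j\text{ is total and }\forall i\,(\psi_i\ne\varphi_j\text{ or }i\text{ is sound}),$$
which is $\Pi_3$. Since $R\subseteq P_\psi$, every $f\in V$ has a sound index. Hence $V\in\mathrm{LIST}(m+1)=\mathrm{BC}(m+1)$.

(3)⇒(1). By Theorem 3.1, $V\in\text{GEX-LIM}_{m,\psi'}$ for some $\psi'$. Take $\chi$ from Lemma 5.2, and put $\psi_{2i}=\psi'_i$ and $\psi_{2i+1}=\chi_i$. Then $P_\psi=P$, and members of $V$ have only even indices. Give the index $2i$ the good examples of $i$, and double all hypotheses. □

**Corollary 5.4.** *Every union of $m+1$ classes from* LIM *is in $\text{GEX-LIM}_{m,\psi}$ for some $\psi$ with $P_\psi=P$.*

**Proof.** A strategy $M\in R$ identifies $\varphi_j$ in the sense of LIM iff $\varphi_j$ is total, $M$ converges on $\varphi_j$, and, for every $n$, either $M$ changes its hypothesis after $\varphi_j[n]$ or $\varphi_{M(\varphi_j[n])}=\varphi_j$. This condition is $\Pi_3$. As $\Pi_3$ is closed under finite unions, Theorem 5.3 applies. □

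Our last result shows that LIM cannot be replaced by BC here, even at the price of any constant number of additional mind changes. Let
$$U_0=\{f\in R\mid\varphi_{f(0)}\subseteq f\text{ and the domain of }\varphi_{f(0)}\text{ is cofinite}\}.$$
This is a variant of the almost self-describing classes of [2, 3].

**Theorem 5.5.** *$U_0\in\text{GEX-LIM}_0$, but $U_0\notin\text{GEX-LIM}_{m,\psi}$ for every $m$ and every $\psi$ with $R\subseteq P_\psi$.*

**Proof.** The predictor $\sigma\mapsto\varphi_{\sigma(0)}(|\sigma|)$ shows that $U_0\in\mathrm{BC}=\text{GEX-LIM}_0$.

Suppose that the second assertion fails for $m$, and put $k=m+1$. By Theorem 5.3 and Lemmas 5.2 and 1.2, there are a class $V$ with $U_0\subseteq V\subseteq R$, a numbering $\chi$ with $P_\chi=P\setminus V$, and predictors $p_0,\dots,p_{k-1}$ such that each member of $V$ is predicted by one of them. We construct $\varphi_e$ in stages, where $e$ is available by the recursion theorem.

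At the beginning of stage $s\ge1$ we have a string $\sigma_s$ of length $s$. Markers $0,\dots,q-1$, for some $q\ge0$, occupy positions $0<x_0<\dots<x_{q-1}<s$. Each position below $s$ is *open* or *closed*. An open position carries a marker and has the value $0$. To close $x$ means to define $\varphi_e(x)$ as the current value at $x$, which then never changes. Initially $\sigma_1$ consists of the value $e$, position $0$ is closed, and no marker is placed.

*Stage $s$.* A placed marker $d$, with $a=d\bmod k$, *requires attention* if at least one of the following holds.

(i) $x_d$ is open, and $p_a(\sigma_s[x_d])$ halts within $s$ steps.

(ii) $x_d$ is open, and $p_a$ errs on $\sigma_s$ at some $y>x_d$ by a computation of at most $s$ steps.

(iii) $\sigma_s[n]\subseteq\chi_d$ is verified within $s$ steps, where $n<s$ is the number of earlier stages at which $d$ received attention.

If some marker requires attention, then the least such marker $d$ receives it, as follows.

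- If (i) holds, change the value at $x_d$ to $p_a(\sigma_s[x_d])+1$.
- If (i) or (ii) holds, close $x_d$.
- In any case, close all open positions above $x_d$ and remove all markers above $d$.

Finally, whether or not a marker received attention, append the open position $s$ with value $0$, and put the least unplaced marker on it. The resulting string is $\sigma_{s+1}$.

Each value changes at most once. So $f=\lim_s\sigma_s$ is a total function with $f(0)=e$ and $\varphi_e\subseteq f$. We distinguish two cases.

*Case 1: some marker receives attention infinitely often.* Let $d$ be the least one. It eventually stays at a fixed position, and every higher position is eventually closed. So $\varphi_e$ has cofinite domain. Hence $f$ is recursive, and $f\in U_0\subseteq V$.

At its final position, $d$ receives attention at most once while (i) or (ii) holds. Thus (iii) holds at infinitely many stages, with $n\to\infty$. It follows that $\chi_d=f$, contradicting $P_\chi\cap V=\emptyset$.

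*Case 2: every marker receives attention only finitely often.* Then every marker $d$ reaches a final position $x_d$ and requires attention only finitely often. After its final placement no smaller marker receives attention. We prove three facts.

(a) *$f\notin P_\chi$.* If $f=\chi_d$, then (iii) would hold for $d$ at almost all stages.

(b) *No $p_a$ predicts $f$.* Let $d\bmod k=a$. If $x_d$ is never closed, then $p_a(f[x_d])$ is undefined, since otherwise (i) would hold at almost all stages.

If $x_d$ is closed at stage $s$, then $d$ receives attention at that stage, and (i) or (ii) holds. So $p_a$ errs on $\sigma_{s+1}$ at some $y$ with $x_d\le y<s$. The positions $x_d,\dots,s-1$ are now closed, and lower positions could change only through attention to a smaller marker. Hence $p_a$ errs on $f$ at $y$.

In both cases $p_a$ fails to give the value of $f$ at some position $\ge x_d$. As $x_d>d$ and $d$ can be arbitrarily large, (b) follows.

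(c) *$f\in R$.* Each position $x\ge1$ receives exactly one marker $d$, at stage $x$. Call $d\bmod k$ the *type* of $x$; it is computable from $x$. Call a type *stalled* if some position of this type is never closed.

Let $x$ be a position of type $a$ which is never closed. Its marker $d$ is never removed. We claim that $f(y)=0$ for every $y>x$ of type $a$. Otherwise the value at $y$ is changed through (i) at some stage $s$. Then $p_a$ errs on $\sigma_{s+1}$ at $y$ by a computation of at most $s$ steps, so (ii) holds for $d$ at stage $s+1$. Thus $d$ or a smaller marker receives attention at that stage. Either event closes $x$, a contradiction.

So $f(y)=0$ for almost all $y$ of stalled type, while $f(y)=\varphi_e(y)$ for all $y$ of any other type. There are only $k$ types, and (c) follows.

By (a) and (c), $f\in V$. This contradicts (b). □

## 6. Conclusions

When the numbering may be chosen to fit the class, gex-inference with $m$ mind changes has exactly the power of a team of $m+1$ BC-strategies. The resulting hierarchy is strict. The class $R$ lies outside all its levels, although arbitrarily slow recursive growth in the number of mind changes suffices to identify it.

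The freedom to choose the numbering is essential for this characterization. If the numbering merely has to contain all recursive functions, then a class which otherwise needs no mind change can need unboundedly many.

We leave two problems open. First, we have no description of $\text{GEX-LIM}_{m,\varphi}$ comparable to Theorems 3.1 and 5.3. By Theorem 4.1 and Proposition 5.1, this type is incomparable with BC for every $m\ge1$. Second, one may allow the final hypothesis a bounded number of anomalies. A disagreement between team members then no longer shows that one of their hypotheses is unacceptable, so Lemma 3.3 does not carry over directly. Does the correspondence between mind changes and team size persist in that setting?
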